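# Point Identification of the Distribution of Treatment Effects from Support Restrictions and Self-Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support restrictions such as monotone treatment response are known to narrow the bounds on the distribution of treatment effects. I show that they can close these bounds when people select into treatment. The setting is a generalized Roy model with one continuous instrument. Preferences over the potential outcomes, the cost function and the distribution of an independent cost shock are all unknown. Under monotone treatment response, the joint distribution of the potential outcomes is point identified if the two marginal distribution functions touch at a point near which some people respond, such as a common floor. For continuous marginals on compact intervals, touching is also necessary to guarantee identification. If the shock is normal, no condition on the marginals is needed. If selection is linear with unknown coefficients and the shock has light tails and a normal component, any support restriction leaves at most four joint distributions, and four can occur.

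## 1 Introduction

This paper asks when a support restriction point identifies the distribution of treatment effects (DTE). With potential outcomes $Y_0$ and $Y_1$ and effect $\Delta=Y_1-Y_0$, the DTE is
$$F_\Delta(\delta)=\Pr(\Delta\le\delta),\qquad \delta\in\mathbb R .$$
It tells a policy maker how many people gain from a program and by how much (Heckman et al. (1997)). It depends on the joint distribution of two outcomes that are never observed together.

One literature responds with bounds. Makarov (1981) and Fan and Park (2010) bounded the DTE given the marginal distributions, and Fan and Wu (2010) did so in selection models. Kim (2014) added support restrictions $\Pr((Y_0,Y_1)\in C)=1$, including the monotone treatment response (MTR) assumption of Manski (1997), and derived pointwise sharp bounds. Nutz and Wang (2022) and Côté and Wang (2026) constructed extremal joint distributions under MTR. Such bounds often remain wide. In Kim's application, the median effect of smoking cessation on birth weight lies between 0 and 457 grams. Koch and Imai (2026) also study identification of joint distributions through support restrictions.

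A second literature learns from people's choices. In the original and extended Roy models, choice is a deterministic function of the potential outcomes and observables. This gives identification results (Heckman and Honoré (1990), Bayer et al. (2011), Lee and Park (2023)) and informative bounds (D'Haultfoeuille and Maurel (2013), Kim (2014), Mourifié et al. (2020)). Applied work mostly uses the generalized Roy model, which adds an unobserved cost. There the standard conclusion is that the joint distribution is not identified, even under joint normality (Vijverberg (1993), Abbring and Heckman (2007), French and Taber (2011)). Existing remedies include factor structures (Carneiro et al. (2003)), restrictions on random coefficients (Fox and Gandhi (2011), Gautier and Hoderlein (2011)) and conditional independence of the outcomes (Wu and Xin (2024)).

Kim (2014) treats MTR and Roy selection as separate examples. I combine them and allow for an unobserved cost. People choose treatment when an unknown function of $(Y_0,Y_1)$, plus an independent shock with unknown distribution, exceeds an unknown function of an instrument. The instrument need not be measured in money, and there are no outcome shifters or auxiliary measurements. I prove three results.

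1. Under MTR, the whole model is point identified if the marginal distribution functions touch and some people respond near that point. For continuous marginals on compact intervals and nonzero effects, identification is guaranteed if and only if the quantile treatment effect is zero at some rank in $[0,1]$.
2. Under MTR with a normal shock, the joint distribution is point identified whatever the marginals.
3. Suppose that selection is linear with unknown coefficients, and that the shock lies in a nonparametric class containing all finite normal mixtures. Then the identified set has at most four elements, except in an explicit family that contains the textbook normal model. Any support restriction removes this exception.

The idea behind the first result is as follows. Where the marginals touch, MTR forces effects to be small under every compatible joint distribution. The choices of people near that point therefore reveal the shock, and their first-order departure from this limit reveals the cost function. Once the shock is removed, people with the same incentive to participate lie on one indifference curve, so their outcomes are rank invariant.

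Identification from a boundary limit follows the spirit of Elbers and Ridder (1982). The rank-invariance step is familiar from the extended Roy model (Lee and Park (2023)). Using a support condition to find an unknown normal variance is an idea of Schwarz and Van Bellegem (2010). The third result is an analogue of Reiersøl's (1950) theorem on errors in variables. To my knowledge the three theorems are new.

Section 2 presents the model and shows what the instrument identifies by itself. Section 3 states the main results and applies them to economic examples. Section 4 illustrates their sharpness, and Section 5 concludes. Proofs are in Appendix A.

## 2 Basic Setup and Identification Approach

### 2.1 Basic Setup

The econometrician observes $(Y,D,Z)$, where $Y=DY_1+(1-D)Y_0$ and $Z$ is an instrument. Covariates are held fixed. Let $\pi$ be the distribution of $(Y_0,Y_1)$, and let $F_d$ and $Q_d$ be the distribution and quantile functions of $Y_d$. Treatment is chosen according to
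$$D=\mathbf 1\{w(Y_0,Y_1)+\varepsilon\ge m(Z)\}.\tag{1}$$
Write $W=w(Y_0,Y_1)$, $V=W+\varepsilon$ and $p(Z)=\Pr(D=1|Z)$.

A *structure* consists of $\pi$, $w$, $m$ and the distribution of $\varepsilon$. Two structures are *equivalent* if they generate the same distribution of $(Y,D,Z)$. In each result, identification is relative to the structures satisfying that result's assumptions. The units of the index are arbitrary, since $(w,\varepsilon,m)$ can be replaced by $(aw,a\varepsilon+b,am+b)$ with $a>0$.

**Assumption 1.** $(Y_0,Y_1)$, $\varepsilon$ and $Z$ are mutually independent, and $\varepsilon$ has a continuous, strictly positive density $k$.

**Assumption 2.** One of the following is maintained:

(a) the support of $p(Z)$ is $[0,1]$;

(b) the support of $p(Z)$ has an accumulation point in $(0,1)$, and $k$ extends to a bounded holomorphic function on a strip around the real axis.

Version (b) allows arbitrarily little variation in the instrument. It covers normal and logistic shocks and their finite mixtures.

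**Assumption 3.** (MTR and monotone preferences) For a known closed interval $\mathcal Y$, the pair $(Y_0,Y_1)$ lies almost surely in $\{(y_0,y_1)\in\mathcal Y^2:y_0\le y_1\}$. On this set, $w$ is continuous, nonincreasing in $y_0$ and strictly increasing in $y_1$, and $w(y,y)=0$.

**Example 1.** (Generalized Roy Model) Let $D=\mathbf 1\{u(Y_1)-u(Y_0)\ge m(Z)+U_C\}$, with an unknown continuous, strictly increasing utility $u$ and an independent cost $U_C$. Then (1) holds with $\varepsilon=-U_C$, and Assumption 3 reduces to MTR.

**Example 2.** (Imperfect Information) People observe only the signal $V$ and participate when $E[W|V]$ exceeds a cost determined by $Z$. If $k$ is log-concave, then $E[W|V]$ is nondecreasing in $V$, which gives a threshold rule as in (1). Here $m$ is unknown even if the cost is observed.

**Example 3.** (Normal Selection Model) Let $D=\mathbf 1\{\Delta\ge m(Z)+U_C\}$, where $(Y_0,Y_1,U_C)$ is nonsingular normal with unrestricted covariances. Projecting $\Delta-U_C$ on the outcomes gives (1) with $w=\alpha_0y_0+\alpha_1y_1$ and unknown $\alpha$.

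### 2.2 Identification without Support Restrictions

Let $P(v)=\Pr(V\ge v)$, and let $U=P(V)$ be the resistance to treatment. The next lemma is the usual local instrumental variables argument (Heckman and Vytlacil (2005), Carneiro and Lee (2009)). Tildes mark a competing structure.

**Lemma 1.** *Under Assumptions 1 and 2, the distributions of $(Y_0,U)$ and $(Y_1,U)$ are identified. Hence, for two equivalent structures, there is an increasing homeomorphism $g$ of $\mathbb R$ such that $\tilde m(Z)=g(m(Z))$ almost surely and*
$$(\tilde Y_d,\tilde V)\overset{d}{=}(Y_d,g(V)),\qquad d=0,1.\tag{2}$$

**Proof.** See Appendix A. ∎

If $\varepsilon$ could depend arbitrarily on the outcomes, as in the generalized Roy model written down by Kim (2014), the data would place no further restriction on how $Y_0$ and $Y_1$ are coupled given $U$. Some restriction on this dependence is therefore unavoidable. Assumption 1 lets costs depend on the outcomes only through $w$. Example 3 shows that this is not enough by itself.

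### 2.3 Indifference Curve Approach

**Lemma 2.** *Under Assumption 3, almost surely,*
$$\Pr(Y_0\le y_0,Y_1\le y_1|W)=\min\{\Pr(Y_0\le y_0|W),\Pr(Y_1\le y_1|W)\}.\tag{3}$$

**Proof.** See Appendix A. ∎

It therefore suffices to pass from the distribution of $(Y_d,U)$ to that of $(Y_d,W)$. Two unknown functions stand in the way: the map from $U$ to $V$, and the distribution of $\varepsilon$.

## 3 Main Results

### 3.1 Characterization

**Assumption 4.** (Contact) For some $y^*\in\mathbb R$, one of the following holds:

(a) $F_0(y^*-)=F_1(y^*-)$, and $\Pr(y^*\le Y_0<Y_1\le y^*+\eta)>0$ for every $\eta>0$;

(b) $F_0(y^*)=F_1(y^*)$, and $\Pr(y^*-\eta\le Y_0<Y_1\le y^*)>0$ for every $\eta>0$.

The equality in (a) is automatic when $y^*$ is a floor for the outcomes, and the equality in (b) when it is a ceiling. The point $y^*$ may also be interior.

**Theorem 1.**

*(i) Under Assumptions 1–4, the joint distribution $\pi$, and hence the DTE, is point identified. Up to the units of the index, so are $m(Z)$, the distribution of $\varepsilon$, and $w$ on the support of $\pi$. Competing structures need only satisfy Assumptions 1–3.*

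*(ii) Let $F_0\ge F_1$ be continuous distribution functions whose supports are compact intervals in $\mathcal Y$. Consider the structures with these marginals that satisfy Assumptions 1–3 and $\Pr(\Delta=0)=0$. If*
$$\min_{u\in[0,1]}\{Q_1(u)-Q_0(u)\}=0,$$
*the DTE is point identified in every such structure. If the minimum is positive, two such structures are equivalent and have different DTEs.*

**Proof.** See Appendix A. ∎

The proof of (i) is constructive. In case (a), let $q_\eta(p)=\Pr(U\le p\,|\,y^*\le Y_1\le y^*+\eta)$, which Lemma 1 identifies, and let $v(p)=P^{-1}(p)$. Then
$$q(p):=\lim_{\eta\downarrow0}q_\eta(p)=\Pr(\varepsilon\ge v(p)),\qquad r(p):=\lim_{\eta\downarrow0}\frac{q_\eta(p)-q(p)}{q_\eta(\frac12)-q(\frac12)}=\frac{k(v(p))}{k(v(\frac12))}.$$
In units where $v(\frac12)=0$ and $k(0)=1$, it follows that
$$v(p)=-\int_{1/2}^{p}\frac{dq}{r}.$$
This gives $m(Z)=v(p(Z))$, $V=v(U)$ and the distribution of $\varepsilon$. Deconvolution then yields the distribution of $(Y_d,W)$, and the expectation of (3) yields $\pi$.

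Contact is unnecessary if the shock is normal. Preferences and outcomes remain nonparametric.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, that $W$ is not constant, and that $\varepsilon$ is normal with unknown mean and variance. Then $\pi$ is point identified.*

**Proof.** See Appendix A. ∎

I now drop MTR and consider arbitrary support restrictions. In exchange, the index is linear, as in Example 3.

**Assumption 5.** $\varepsilon=\sigma\zeta+\xi$, where $\sigma>0$, $\zeta$ is standard normal and independent of $\xi$, and $Ee^{t\xi}<\infty$ for all $t$. Both $\sigma$ and the distribution of $\xi$ are unknown.

**Assumption 6.** $w(y_0,y_1)=\alpha_0y_0+\alpha_1y_1$ with $\alpha$ unknown. None of $Y_0,Y_1,W$ is constant, and $Ee^{t(|Y_0|+|Y_1|)}<\infty$ for some $t>0$.

Say that a structure is of *normal type* if one of the following holds:

- $(Y_0,Y_1)$ is bivariate normal, possibly singular;
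- $W$ is normal and independent of the residuals from the linear regressions of $Y_0$ and $Y_1$ on $W$, and $|\mathrm{Corr}(Y_0,W)|=|\mathrm{Corr}(Y_1,W)|$.

Let $\kappa$ denote a joint cumulant, with $X^{[j]}$ standing for $j$ copies of $X$. Let $\Sigma_n$ be the $2\times2$ matrix with entries $\kappa(Y_d,Y_{d'},W^{[n-2]})$.

**Theorem 3.** *Suppose that Assumptions 1, 2, 5 and 6 hold.*

*(i) If the structure is of normal type, the identified set for $\pi$ contains a continuum of distributions. Otherwise it contains at most four.*

*(ii) Under the restriction $\Pr((Y_0,Y_1)\in C)=1$, for any closed set $C\ne\mathbb R^2$, it contains at most four distributions, without exception.*

*(iii) If $\Sigma_2,\Sigma_3,\Sigma_4$ are linearly independent, it is a singleton. For each $\alpha$, this condition fails only on an algebraic hypersurface in the moments of $\pi$ of order at most four.*

**Proof.** See Appendix A. ∎

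Section 4 shows that four is attained, even under MTR.

**Remark 1.** Theorems 2 and 3 rest on Lemma A.2, which shows that a normal component in the shock forces $g$ in (2) to be affine. That lemma uses analyticity in an essential way. If the distributions of $(Y_d,V)$ are already known up to the units of $V$, it can be bypassed. The upper bounds in Theorem 3 then hold for any independent shock with finite moments.

### 3.2 Economic Examples

#### 3.2.1 Monotone Treatment Response

In Example 1, suppose that $0\le Y_0\le Y_1$, that $u$ is continuous at zero, and that $\pi$ has a density that is positive on $\{0<y_0<y_1\}$ near the origin. Assumption 4(a) holds with $y^*=0$. Theorem 1 then identifies the DTE without knowledge of the utility function, the cost function or the cost distribution. The same applies to a test score with a ceiling.

#### 3.2.2 Concave/Convex Treatment Response

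In the panel setting of Kim (2014), condition on the pretreatment outcome $x$. Both shape restrictions there imply $x\le Y_0\le Y_1$, so $x$ is a floor. Suppose that $\Pr(\Delta=0)=0$. Then Assumption 4(a) holds whenever $x$ belongs to the conditional support of $Y_1$. Under concavity, $Y_1-x$ is at most a fixed multiple of $Y_0-x$, so it is enough that $x$ belongs to the conditional support of $Y_0$.

#### 3.2.3 Roy Model

When people are known to select on the gain itself, a mild asymmetry can replace the support restriction.

**Corollary 1.** *Suppose that Assumptions 1, 2, 5 and 6 hold and that $w$ is known to be a positive multiple of $y_1-y_0$. Then $\pi$ is point identified whenever $E[Y_0+Y_1|\Delta]$ is not almost surely constant. In particular, it is point identified whenever $\mathrm{Var}(Y_0)\ne\mathrm{Var}(Y_1)$.*

**Proof.** See Appendix A. ∎

## 4 Illustration

Let $\xi_1,\xi_2,\xi_3$ be uniform on $[1,2]$ and $\zeta$ standard normal, all independent. Put $V=\xi_1+\xi_2+\xi_3+\zeta$ and $Y_0=\xi_1-\xi_2$. Table 1 completes the model in four ways.

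**Table 1: Four equivalent structures**

| $Y_1$ | $W$ | $\varepsilon$ | $\Delta$ | $12\,\mathrm{Var}(\Delta)$ |
|---|---|---|---|---|
| $2\xi_1+\xi_3$ | $Y_1-Y_0$ | $\zeta$ | $\xi_1+\xi_2+\xi_3$ | 3 |
| $2\xi_1+\xi_2$ | $(2Y_1-Y_0)/3$ | $\xi_3+\zeta$ | $\xi_1+2\xi_2$ | 5 |
| $\xi_1+2\xi_2$ | $(2Y_1+Y_0)/3$ | $\xi_3+\zeta$ | $3\xi_2$ | 9 |
| $2\xi_2+\xi_3$ | $Y_1+Y_0$ | $\zeta$ | $3\xi_2+\xi_3-\xi_1$ | 11 |

In each row, $V=W+\varepsilon$, the shock is independent of the outcomes, and MTR holds. Since $V$ is symmetric in the $\xi_i$, the distribution of $(Y_1,V)$ is the same in all rows. With a common $m$ and $Z$, the four structures are therefore equivalent, while their DTEs differ.

MTR cannot be dropped from Theorem 2. Take bivariate normal outcomes with equal variances, nonconstant $W=\Delta$ and a normal shock. Step 5 of the proof of Theorem 3, with $\tau=1$, gives a continuum of equivalent structures of the same form.

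Finally, the numerical design of Kim (2014) has $Y_0\sim N(0,k_2)$ and an independent $\Delta\sim\chi^2(k_1)$. There the bounds based on the marginals widen as $k_2$ grows. Suppose instead that this population selects on $\Delta$ under Assumptions 1, 2 and 5. The outcome variances differ, so Corollary 1 identifies the DTE for all $k_1$ and $k_2$.

## 5 Conclusion

Given only the marginal distributions, a support restriction generally bounds the DTE. Combined with self-selection and an independent cost shock, it can determine the DTE. MTR does so under unknown monotone preferences when the marginals make contact or the shock is normal. Under linear selection, any support restriction leaves at most four candidates.

These results concern identification only. The arguments use deconvolution together with boundary limits or analytic continuation, so estimation is likely to be slow without further structure. Convergence rates, inference and discrete instruments remain open.

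## Appendix A

Throughout, $K(x)=\Pr(\varepsilon\ge x)$.

### Proof of Lemma 1

The function $P(v)=EK(v-W)$ is a continuous, strictly decreasing bijection from $\mathbb R$ onto $(0,1)$. Hence $U$ is uniform, $p(Z)=P(m(Z))$ and $D=\mathbf 1\{U\le p(Z)\}$.

For bounded measurable $h$, the functions $E[h(Y_1)\mathbf 1\{U\le p\}]$ and $E[h(Y_0)\mathbf 1\{U>p\}]$ are continuous in $p$. At $p=p(Z)$ they equal $E[h(Y)D|Z]$ and $E[h(Y)(1-D)|Z]$. They are thus identified on the support of $p(Z)$, which settles case (a).

In case (b), $K$ is bounded and holomorphic on the strip, and so is $v\mapsto E[h(Y_d)K(v-W)]$. Since $P'<0$ on $\mathbb R$, the inverse $P^{-1}$ is real analytic. Both functions of $p$ are therefore real analytic on $(0,1)$, and the identity theorem determines them.

In either case, take $g=\tilde P^{-1}\circ P$. ∎

### Proof of Lemma 2

If $y_0<y_0'\le y_1'<y_1$, then $w(y_0,y_1)>w(y_0,y_1')\ge w(y_0',y_1')$. So a level set of $w$ contains no discordant pair of points. For almost every value $x$ of $W$, the conditional distribution of $(Y_0,Y_1)$ is concentrated on $\{w=x\}$. It is therefore comonotone, which is (3). ∎

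### Proof of Theorem 1

**Part (i).** Take an equivalent structure satisfying Assumptions 1–3. By Lemma 1 it has the same marginals and satisfies (2).

*Step 1. Incentives vanish at the contact point.* In case (a), let $\mathcal E_\eta=\{y^*\le Y_1\le y^*+\eta\}$. MTR gives
$$\Pr(Y_0<y^*\le Y_1)=F_0(y^*-)-F_1(y^*-)=0.$$
In case (b), let $\mathcal E_\eta=\{y^*-\eta\le Y_0\le y^*\}$. Likewise $\Pr(Y_0\le y^*<Y_1)=0$.

In both cases, both outcomes are within $\eta$ of $y^*$ almost surely on $\mathcal E_\eta$. By Assumption 3, $0\le W\le\omega_\eta$ there, for constants $\omega_\eta\to0$. This used only the marginals and Assumption 3, so the same holds for $\tilde W$ on the corresponding event $\tilde{\mathcal E}_\eta$.

*Step 2. The shock.* These events have positive probability, and (2) gives
$$E[K(v-W)|\mathcal E_\eta]=E[\tilde K(g(v)-\tilde W)|\tilde{\mathcal E}_\eta]\quad\text{for all }v.\tag{A.1}$$
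Letting $\eta\to0$ yields $K=\tilde K\circ g$. Thus $g=\tilde K^{-1}\circ K$ is differentiable, with $g'(v)=k(v)/\tilde k(g(v))$.

*Step 3. The function $g$ is affine.* Subtracting $K(v)=\tilde K(g(v))$ from (A.1),
$$E\Big[\int_0^Wk(v-t)\,dt\,\Big|\,\mathcal E_\eta\Big]=E\Big[\int_0^{\tilde W}\tilde k(g(v)-t)\,dt\,\Big|\,\tilde{\mathcal E}_\eta\Big].$$
Let $e_\eta=E[W|\mathcal E_\eta]$, which is positive by Assumption 4, and define $\tilde e_\eta$ similarly. By Step 1 and the continuity of the densities, for each fixed $v$,
$$e_\eta\{k(v)+o(1)\}=\tilde e_\eta\{\tilde k(g(v))+o(1)\}.$$
Hence $\tilde e_\eta/e_\eta\to g'(v)$. The ratio does not depend on $v$, so $g$ is affine. Change the units of the competing structure so that $g$ is the identity. Then $\tilde K=K$ and $\tilde m(Z)=m(Z)$.

*Step 4. Deconvolution.* The characteristic function of $\varepsilon$ is nonzero near the origin. For bounded $h$, (2) therefore implies
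$$E[h(Y_d)e^{itW}]=E[h(\tilde Y_d)e^{it\tilde W}]$$
for small real $t$. Since $W,\tilde W\ge0$, both sides are holomorphic in the upper half-plane and continuous on its closure. Their difference vanishes on a boundary interval, so it vanishes identically by the reflection principle. Thus $(Y_d,W)\overset d=(\tilde Y_d,\tilde W)$ for $d=0,1$.

Lemma 2 now gives $(Y_0,Y_1,W)\overset d=(\tilde Y_0,\tilde Y_1,\tilde W)$. Hence $\tilde\pi=\pi$ and $\tilde w=w$ almost surely. By continuity, $\tilde w=w$ on the support of $\pi$.

**Part (ii).** The quantile functions extend to continuous, strictly increasing functions on $[0,1]$. If $Q_0(u)=Q_1(u)=y^*$, then $F_0(y^*)=F_1(y^*)=u$. Since $\Pr(\Delta=0)=0$, Assumption 4(a) holds when $u<1$ and Assumption 4(b) holds when $u=1$. Part (i) applies.

Now suppose that the minimum is positive. Choose an integer $J$ and $\gamma>0$ such that $Q_1(i/J)-Q_0((i+1)/J)\ge\gamma$ for $0\le i<J$. Let $I$ be uniform on $\{0,\dots,J-1\}$, let $\xi_1,\xi_2$ be uniform on $[0,1]$, and let $\zeta$ be standard normal, all independent. Set $V=\xi_1+\xi_2+\zeta$ and
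$$Y_0=Q_0\Big(\frac{I+1-\xi_1}{J}\Big),\qquad Y_1=Q_1\Big(\frac{I+\xi_1}{J}\Big),\qquad\tilde Y_1=Q_1\Big(\frac{I+\xi_2}{J}\Big).$$
Both $(Y_0,Y_1)$ and $(Y_0,\tilde Y_1)$ have the required marginals and effects of at least $\gamma$.

Extend $F_1$ from its support to a continuous, strictly increasing function $\bar F_1:\mathbb R\to(-1,2)$, and put
$$w(y_0,y_1)=\min\{J(\bar F_1(y_1)-F_0(y_0)+2),\ 4J(y_1-y_0)/\gamma\}.$$
This function satisfies Assumption 3. On both supports the minimum equals its first term, so
$$V=\tfrac12w(Y_0,Y_1)+(\xi_2+\zeta-J+\tfrac12)=w(Y_0,\tilde Y_1)+(\zeta-2J+1).$$
In each representation the shock is independent of the outcomes. Use the same $Z$ and $m$ in both, chosen to satisfy Assumption 2. Exchanging $\xi_1$ and $\xi_2$ shows that $(Y_1,V)\overset d=(\tilde Y_1,V)$, so the two structures are equivalent.

Finally, $\mathrm{Cov}(Y_0,Y_1|I)<0=\mathrm{Cov}(Y_0,\tilde Y_1|I)$, while the conditional means agree. The two effects therefore have different variances. ∎

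### Two Lemmas for Theorems 2 and 3

**Lemma A.1.** *Let $V=W+\varepsilon$, where $\varepsilon$ satisfies Assumption 5 and is independent of $(H,W)$, and $H$ is integrable. Suppose that for some $c\in\mathbb R$ and $M,\gamma>0$,*
$$|E[(H-c)\mathbf 1\{V\ge v\}]|\le M\,P(v)^{1+\gamma}\quad\text{for all }v.\tag{A.2}$$
*If $W$ is bounded above, or if $H=W$, then $E[H|W]=c$ almost surely.*

**Proof.** First let $H=W$ and $c'=c+M$. By (A.2), for every $\eta>0$,
$$0\ge E[(W-c')K(v-W)]\ge\eta\Pr(W\ge c'+\eta)K(v-c'-\eta)-E|W-c'|\,K(v-c').$$
If $\Pr(W\ge c'+\eta)>0$, then $K(x-\eta)\le M'K(x)$ for a constant $M'$ and all $x$. This gives $K(n\eta)\ge (M')^{-n}K(0)$, which is impossible because $\varepsilon$ has all exponential moments. So in both cases $W\le b$ for some $b$.

Let $t>0$ and $s=t/(1+\gamma)$. Multiply (A.2) by $te^{tv}$ and integrate over $v$. Using $P(v)^\gamma\le(Ee^{sV})^\gamma e^{-\gamma sv}$,
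$$|E[(H-c)e^{tW}]|\,Ee^{t\varepsilon}\le M(1+\gamma)(Ee^{sV})^{1+\gamma}.$$
Jensen's inequality gives $(Ee^{s\xi})^{1+\gamma}\le Ee^{t\xi}$. Also $(Ee^{s\sigma\zeta})^{1+\gamma}=e^{-\beta t^2}Ee^{t\sigma\zeta}$, where $\beta=\sigma^2\gamma/(2+2\gamma)$. Hence $\Lambda(t)=E[(H-c)e^{t(W-b)}]$ satisfies
$$|\Lambda(t)|\le M(1+\gamma)e^{-\beta t^2},\qquad t>0.$$

The function $\Lambda$ is holomorphic in the right half-plane, continuous on its closure, and bounded there by $E|H-c|$. For any $T>0$, the function $e^{Tt}\Lambda(t)$ has exponential type and is bounded on the imaginary axis and on the positive real axis. The Phragmén–Lindelöf principle, applied in each quadrant and then in the half-plane, bounds it by $E|H-c|$. Letting $T\to\infty$ gives $\Lambda\equiv0$. By uniqueness of Fourier transforms, $E[H|W]=c$. ∎

The next proof uses four classical facts.

- **(F1)** A *function element* is a pair of meromorphic germs $(z_1(t),z_2(t))$, with $z_1$ nonconstant, that is injective near $t=0$, taken up to a change of parameter. Each connected component of the space of function elements is a Riemann surface. On it, $t$ is a local coordinate and $z_1,z_2$ are meromorphic (Weyl (1964), Chapter I).
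- **(F2)** Let $\varphi$ and $G$ be nonconstant entire functions such that $\varphi\circ G$ has finite order. Then $G$ is a polynomial or $\varphi$ has order zero (Pólya (1926)).
- **(F3)** A nonconstant entire function $\varphi$ of order less than $1/2$ satisfies $\limsup_{r\to\infty}\min_{|z|=r}|\varphi(z)|=\infty$ (Wiman's theorem; Titchmarsh (1939), Chapter 8).
- **(F4)** A nonconstant entire function of order $\rho$ has at most $2\rho$ distinct finite limits along curves tending to infinity (the Denjoy–Carleman–Ahlfors theorem; Nevanlinna (1970)).

**Lemma A.2.** *Consider two equivalent structures satisfying Assumptions 1, 2 and 5. Suppose that the first has nonconstant $W$ and satisfies Assumption 3 or Assumption 6. Then $g$ in (2) is affine.*

**Proof.** *Step 1. Two entire functions.* Under Assumption 6, let $H=W=\alpha_0Y_0+\alpha_1Y_1$. Under Assumption 3, let $H=h(Y_d)$ be bounded with $E[H|W]$ nonconstant. Such an $H$ exists. Otherwise each $Y_d$ would be independent of $W$, so by (3) the pair would be too, and $W$ would be constant.

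Let $\tilde H$ be the same function of $(\tilde Y_0,\tilde Y_1)$. Put $L(v)=E[H\mathbf 1\{V\ge v\}]$, and define $\tilde L$ likewise. By (2),
$$(P,L)=(\tilde P,\tilde L)\circ g\quad\text{on }\mathbb R.$$
The normal component makes all four functions entire. Integrating the normal density along vertical segments gives
$$|P(x+iy)-P(x)|\le|y|\,e^{y^2/2\sigma^2}f_V(x),$$
where the density $f_V$ is bounded and vanishes at infinity. So $P$ has order at most two. On every horizontal line it tends to $1$ on the left and to $0$ on the right. The same holds for $\tilde P$.

*Step 2. A common factorization.* I claim that there are entire functions $\varphi,\psi,G,\tilde G$ with
$$P=\varphi\circ G,\quad L=\psi\circ G,\quad\tilde P=\varphi\circ\tilde G,\quad\text{and}\quad G=\tilde G\circ g\ \text{ on }\mathbb R.\tag{A.3}$$
The construction is of the kind used for common right factors by Eremenko and Rubel (1996).

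Near $x\in\mathbb C$, choose a coordinate $s$ in which $P=P(x)+s^j$. Let $e$ be the greatest common divisor of $j$ and the exponents appearing in the power series of $L$ in $s$. Then $(P,L)$ is a locally injective function of $t=s^e$, so it defines a function element $G(x)$. Locally $G$ is the map $s\mapsto s^e$, so it is holomorphic and nonconstant. Define $\tilde G$ in the same way.

For real $v$, both $G(v)$ and $\tilde G(g(v))$ are the germ of $L\circ P^{-1}=\tilde L\circ\tilde P^{-1}$ at $P(v)$. By (F1), $X=G(\mathbb C)\cup\tilde G(\mathbb C)$ is therefore a connected Riemann surface on which $z_1$ and $z_2$ are holomorphic.

The surface $X$ is not compact, because $z_1$ is nonconstant. Its universal cover is not the disc, by Liouville's theorem applied to a lift of $G$. By uniformization, the cover is $\mathbb C$. Lift $G$ and $\tilde G$ to the cover so that $G(0)=\tilde G(g(0))$, and let $\varphi,\psi$ be the pullbacks of $z_1,z_2$. Uniqueness of path lifting gives (A.3).

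*Step 3. $G$ is a polynomial.* Suppose not. By (F2), $\varphi$ has order zero. The set $G(\mathbb R)$ is connected and $|\varphi|\le1$ on it, so it is bounded by (F3).

As $v\to\infty$, the cluster set of $G(v)$ is a nonempty connected subset of the discrete set $\varphi^{-1}(0)$. Thus $G(v)$ tends to a zero $z_0$ of $\varphi$. If this zero has order $j$, then $|G(v)-z_0|$ is of exact order $P(v)^{1/j}$.

A pole of $\psi/\varphi$ at $z_0$ would make $|L(v)|$ at least a positive multiple of $P(v)^{1-1/j}$ for large $v$. This contradicts Hölder's inequality $|L|\le\|H\|_{2j}P^{1-1/(2j)}$. So $\psi/\varphi$ is holomorphic at $z_0$, and $L-cP=O(P^{1+1/j})$ as $v\to\infty$, for some real $c$. Since $L$ is bounded and $P$ is positive and decreasing, (A.2) holds for all $v$.

The same argument as $v\to-\infty$, applied to $1-\varphi$ and $EH-\psi$, gives (A.2) for $(H,-W,-\varepsilon)$.

Under Assumption 6, apply Lemma A.1 to the first inequality, using $H=W$. Under Assumption 3, apply it to the second, using $-W\le0$. In both cases $E[H|W]$ is constant, a contradiction.

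*Step 4. Both maps have degree one.* Since $G$ is a nonconstant polynomial, $\varphi$ has the limits $0$ and $1$ along curves tending to infinity. By (F4), its order is at least one. By (F2), $\tilde G$ is then also a polynomial.

The order of $\varphi\circ G$ is $\deg G$ times the order of $\varphi$, so $\deg G\le2$. If $\deg G=2$, then $P(z)=P(z'-z)$ for some fixed $z'\in\mathbb C$. This contradicts the limits of $P$ on horizontal lines. Hence $\deg G=1$, and likewise $\deg\tilde G=1$. By (A.3), $g$ is affine. ∎

### Proof of Theorem 2

By Lemma A.2, units can be chosen so that $(\tilde Y_d,\tilde V)\overset d=(Y_d,V)$. If $\mathrm{Var}(\varepsilon)>\mathrm{Var}(\tilde\varepsilon)$, characteristic functions show that $\tilde W$ is distributed as $W$ plus an independent nondegenerate normal variable. This contradicts $\tilde W\ge0$. The opposite inequality is excluded in the same way.

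Cancelling the common normal factor gives $(\tilde Y_d,\tilde W)\overset d=(Y_d,W+b)$ for $d=0,1$, where $b=E\varepsilon-E\tilde\varepsilon$. Lemma 2 gives $\tilde\pi=\pi$. ∎

### Proof of Theorem 3

By Lemma A.2, choose units so that all equivalent structures share the distributions of $(Y_0,V)$ and $(Y_1,V)$. Center the outcomes, absorbing constants into the shocks. Call $\alpha$ *admissible* if it belongs to one of these structures. Admissible vectors are nonzero.

**Step 1. Polynomial equations for $\alpha$.** Each admissible $\alpha$ determines $\pi$. To see this, suppose by symmetry that $\alpha_1\ne0$. The identity $V-\alpha_0Y_0=\alpha_1Y_1+\varepsilon$ determines the cumulants of $\varepsilon$. The identity
$$(Y_0,V-\alpha_0Y_0)=(Y_0,\alpha_1Y_1)+(0,\varepsilon)$$
then determines those of $\pi$. These determine $\pi$ by the exponential moment condition.

For $n\ge2$ and $1\le j\le n$, define the identified numbers
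$$a_{n,j}=\kappa(Y_0^{[j]},V^{[n-j]}),\qquad b_{n,j}=\kappa(Y_1^{[j]},V^{[n-j]}).$$
By independence of the shock, $V$ may be replaced by $W$ in them. Hence
$$c_n:=\kappa(W^{[n]})=\alpha_0a_{n,1}+\alpha_1b_{n,1}.$$
Expanding $\alpha_1Y_1=W-\alpha_0Y_0$ gives
$$\alpha_1^jb_{n,j}=c_n+\sum_{i=1}^j\binom ji(-\alpha_0)^ia_{n,i}.\tag{A.4}$$
For $j=2$ this reads
$$\Gamma_n(\alpha):=\alpha_0a_{n,1}-\alpha_0^2a_{n,2}-\alpha_1b_{n,1}+\alpha_1^2b_{n,2}=0.\tag{A.5}$$

Let $x_n=(a_{n,1},a_{n,2},b_{n,1},b_{n,2})$. Abbreviate $x_2=(a_1,a_2,b_1,b_2)$ and $c=c_2=\mathrm{Var}(W)>0$, noting that $c$ depends on $\alpha$. Then $a_2,b_2>0$ and $(a_1,b_1)\ne0$. Put $A=a_1^2/a_2$ and $B=b_1^2/b_2$. The conic $\Gamma_2=0$ is
$$a_2\Big(\alpha_0-\frac{a_1}{2a_2}\Big)^2-b_2\Big(\alpha_1-\frac{b_1}{2b_2}\Big)^2=\frac{A-B}4 .$$
The equality $A=B$ holds exactly when $|\mathrm{Corr}(Y_0,W)|=|\mathrm{Corr}(Y_1,W)|$.

In Steps 2–4, suppose that the identified set contains at least five distributions.

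**Step 2. If $A\ne B$, the outcomes are bivariate normal.** The conic is irreducible and passes through the origin. Each line through the origin therefore contains at most one admissible point. Each $\Gamma_n$ vanishes at five points of the conic, so Bézout's theorem gives $x_n=\lambda_nx_2$ for some $\lambda_n$. Consequently $c_n=\lambda_nc$.

If $\lambda_n=0$, then $a_{n,j}=b_{n,j}=0$ for every $j$. Indeed, by induction on $j$, (A.4) becomes $\alpha_1^jb_{n,j}=(-\alpha_0)^ja_{n,j}$. Unless both coefficients vanish, this confines $\alpha$ to at most two lines through the origin.

Now suppose that $\lambda_n\ne0$ for some $n\ge4$. I show that at most four vectors are then admissible. Put $a_j=a_{n,j}/\lambda_n$ and $b_j=b_{n,j}/\lambda_n$ for $j=3,4$. The variables $T_0=cY_0-a_1W$ and $T_1=cY_1-b_1W$ satisfy $\alpha_0T_0+\alpha_1T_1=0$. By multilinearity, $\kappa(T_0^{[j]},W^{[n-j]})=\lambda_nc\,f_j(c)$, where
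$$f_2=a_2c-a_1^2,\qquad f_3=a_3c^2-3a_1a_2c+2a_1^3,\qquad f_4=c^2\ell-3f_2^2,$$
and $\ell=a_4c+3a_2^2-4a_1a_3$. Define $\bar f_j$ and $\bar\ell$ with $b$ in place of $a$. Every admissible $\alpha$ satisfies
$$\alpha_0^jf_j(c)=(-\alpha_1)^j\bar f_j(c),\qquad j=2,3,4.\tag{A.6}$$
Eliminating $\alpha$ shows that $c$ is a root of both polynomials
$$\Psi=\ell\bar f_2^{\,2}-\bar\ell f_2^2,\qquad\Theta=f_3^2\bar f_2^{\,3}-\bar f_3^{\,2}f_2^3 .$$
This remains true if $\alpha_0=0$, since then $\bar f_2,\bar f_3,\bar\ell$ all vanish at $c$, and similarly if $\alpha_1=0$. The degrees of $\Psi$ and $\Theta$ are at most three and seven.

Since $A\ne B$, the polynomials $f_2$ and $\bar f_2$ have no common root. By (A.6) with $j=2$, at most two admissible vectors share a value of $c$. If two do, call that value *double*. Their ratios $\alpha_1/\alpha_0$ are then finite, nonzero and opposite. By (A.6) with $j=3$, a double value is a root of both $f_3$ and $\bar f_3$. It is therefore a multiple root of $\Theta$.

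*Case a) $\Psi\not\equiv0$.* There are at most three values of $c$, so five admissible vectors require two double values $c'$ and $c''$.

If $a_1b_1\ne0$, then $f_3$ and $\bar f_3$ are nonzero quadratics with these roots. Hence
$$\frac3{2A}=\frac1{c'}+\frac1{c''}=\frac3{2B},$$
a contradiction.

If $a_1=0$, then $f_3=a_3c^2$ has a nonzero root, so $f_3\equiv0$. Also $\alpha_1b_1=c>0$. By (A.6), every value of $c$ is a root of the nonzero polynomial $\bar f_3$, which leaves at most four vectors. The case $b_1=0$ is symmetric.

*Case b) $\Psi\equiv0$.* Then $f_2^2$ divides $\ell$, so $\ell\equiv0$, and likewise $\bar\ell\equiv0$. In particular $4a_1a_3=3a_2^2>0$. Direct expansion gives
$$f_3^2+4f_2^3=a_3^2c^4+(4a_2^3-6a_1a_2a_3)c^3+a_1^2(4a_1a_3-3a_2^2)c^2,$$
which is therefore divisible by $c^3$. The same holds for $\bar f_3^{\,2}+4\bar f_2^{\,3}$, and hence for
$$\Theta=(f_3^2+4f_2^3)\bar f_2^{\,3}-(\bar f_3^{\,2}+4\bar f_2^{\,3})f_2^3 .$$
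Moreover $\Theta(A)\ne0$, because $f_2(A)=0$, $\bar f_2(A)\ne0$ and $f_3(A)=-a_1^3/4\ne0$. So $\Theta$ has at most four nonzero roots, counted with multiplicity. Again at most four vectors are admissible.

Both cases are contradictory, so $\lambda_n=0$ for all $n\ge4$. All cumulants of $(Y_0,W)$ and $(Y_1,W)$ of order at least four therefore vanish. One of these pairs is an invertible linear image of $(Y_0,Y_1)$. Thus every linear combination of the outcomes has a polynomial cumulant generating function. By Marcinkiewicz (1939), such a polynomial has degree at most two. The outcomes are bivariate normal in every equivalent structure.

**Step 3. If $A=B$, the structure is of normal type.** Rescale $Y_0$ by $a_1/a_2$ and $Y_1$ by $b_1/b_2$, so that $a_1=a_2=b_1=b_2=A$. Then
$$\Gamma_2(\alpha)=A(\alpha_0-\alpha_1)(1-\alpha_0-\alpha_1).$$
If $\alpha_0+\alpha_1=1$, then $c=A$ and $\mathrm{Var}(Y_d-W)=0$, so the rescaled outcomes coincide. This accounts for at most one distribution. Hence at least three admissible vectors have the form $(t,t)$, where $t=c/(2A)>0$.

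Fix $n\ge3$. Equation (A.5) at these vectors gives $a_{n,1}=b_{n,1}$. Equation (A.4) with $j=3$ then becomes
$$-a_{n,1}+3t\,a_{n,2}-t^2(a_{n,3}+b_{n,3})=0.$$
It has three roots, so $a_{n,1}=a_{n,2}=0$.

Next let $4\le j\le n$, and suppose that $a_{n,i}=0$ for $i\le j-2$. After division by $t^{j-1}$, (A.4) is linear in $t$ with constant term $\pm j\,a_{n,j-1}$. So $a_{n,j-1}=0$. By induction and symmetry, $a_{n,j}=b_{n,j}=0$ for $1\le j<n$, and hence $c_n=0$ for every admissible $\alpha$.

In every equivalent structure, $W$ is therefore normal, and all mixed cumulants of $W$ with either regression residual vanish. The two residuals are linearly dependent, so they are jointly independent of $W$. The structure is of normal type.

**Step 4. Support restrictions.** At most two of the distributions in Steps 2 and 3 have support different from $\mathbb R^2$.

If $A\ne B$, they are bivariate normal with fixed marginals, so only the correlations $\pm1$ qualify.

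If $A=B$, at most one has $\alpha_0+\alpha_1=1$. For $\alpha=(t,t)$, the variable $(Y_0+Y_1)/2=W/(2t)$ is normal with variance $A/(2t)$. It is independent of $(Y_0-Y_1)/2$, and the sum of the two has the fixed distribution of $Y_0$. If $t<\tilde t$ are both admissible, then $\tilde Y_0-\tilde Y_1$ has a nondegenerate normal component. So $\tilde\pi$ has full support, and at most one value of $t$ qualifies.

This proves (ii). Steps 2 and 3 prove the second sentence of (i).

**Step 5. Normal type gives a continuum.** Write $Y_d=\beta_dW+e_d$, where $W$ is normal and independent of $(e_0,e_1)$. Note that $\alpha_0\beta_0+\alpha_1\beta_1=1$ and $\alpha_0e_0+\alpha_1e_1=0$.

For $0<s<\sigma$, move an independent $N(0,s^2)$ component from $\varepsilon$ to $W$, so that $V=W_s+\varepsilon_s$. Put $\theta=c/(c+s^2)$ and $R_d=\beta_d(W-\theta W_s)+e_d$. Then $Y_d=\theta\beta_dW_s+R_d$, and $(R_0,R_1)$, $W_s$ and $\varepsilon_s$ are mutually independent.

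There is a number $\tau$ with $\tau R_0\overset d=R_1$ and $\tau\beta_0\ne\beta_1$:

- If the outcomes are bivariate normal, $R_0$ and $R_1$ are nondegenerate centered normal variables. Two opposite nonzero values of $\tau$ satisfy the first condition, and at least one of them satisfies the second.
- Otherwise, rescale as in Step 3. Then $\beta_0=\beta_1\ne0$, $\alpha_0=\alpha_1$ and $e_1=-e_0$, so $\tau=-1$ works.

Keep $Y_0$ and set $\tilde Y_1=\theta\beta_1W_s+\tau R_0$. Then $(\tilde Y_1,V)\overset d=(Y_1,V)$ and
$$W_s=\frac{\tilde Y_1-\tau Y_0}{\theta(\beta_1-\tau\beta_0)} .$$
This is an equivalent structure with shock $\varepsilon_s$. The variance of the linear projection of $V$ on its outcomes is $c+s^2$. That variance is determined by the joint distribution of the outcomes and by $(a_1,b_1)$. Different values of $s$ therefore give different distributions, which completes (i).

**Step 6. Part (iii).** With rows and columns indexed by $0,1$,
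$$x_n=\big((\Sigma_n\alpha)_0,\ (\Sigma_n)_{00},\ (\Sigma_n\alpha)_1,\ (\Sigma_n)_{11}\big).$$
Since $\alpha\ne0$, this is an injective linear function of the symmetric matrix $\Sigma_n$. So $x_2,x_3,x_4$ are linearly independent. By (A.5), the vector $(\alpha_0,\alpha_0^2,\alpha_1,\alpha_1^2)$ is then determined up to a nonzero factor $t$. This factor must satisfy $t^2=t$, so $\alpha$ is unique.

Linear dependence of $\Sigma_2,\Sigma_3,\Sigma_4$ is the vanishing of a $3\times3$ determinant, which is a polynomial in the cumulants of order at most four. Contraction with $n-2$ copies of $\alpha\ne0$ maps symmetric $n$-tensors onto symmetric matrices, so this polynomial is not identically zero. Cumulants and moments are related by an invertible polynomial map, which proves the last claim. ∎

### Proof of Corollary 1

In the notation of the previous proof, admissible vectors have the form $(-t,t)$ with $t>0$. Equation (A.5) becomes
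$$t\,(b_{n,2}-a_{n,2})=a_{n,1}+b_{n,1}.$$
If two values of $t$ are admissible, then $a_{n,1}+b_{n,1}=0$ for every $n\ge2$. That is, $\kappa(Y_0+Y_1,\Delta^{[n-1]})=0$ for every $n\ge2$. These cumulants are the derivatives at zero of
$$s\mapsto \frac{E[(Y_0+Y_1)e^{s\Delta}]}{Ee^{s\Delta}}.$$
This analytic function is therefore constant near zero, so $E[Y_0+Y_1|\Delta]$ is almost surely constant. In that case $\mathrm{Var}(Y_1)-\mathrm{Var}(Y_0)=\mathrm{Cov}(Y_0+Y_1,\Delta)=0$. ∎
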